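# A universal type logic for mildly context-sensitive grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multimodal extension **M** of the non-associative Lambek calculus, with seven structural postulates, is presented. It is shown that the grammars over this one logic generate exactly the multiple context-free languages without the empty string. The upper bound holds for arbitrary lexicons, with products, modalities and hypothetical reasoning of any order. Conversely, every lexicalized multiple context-free grammar is reproduced, with its derivation trees as term labels, by a lexicon having one entry per rule. The $k$-valued lexicons so obtained are identifiable in the limit from term-labeled strings. All the string languages remain available under Fulop's finitarity condition on the syntax-semantics correspondence, but no type logic yields all the term-labeled languages under that condition.

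## 1 Introduction

Fulop [5] proposes that languages are learned by fitting a lexicon to sentences labeled with lambda terms, the underlying type logic being fixed in advance. He leaves two related matters open. The recognizing power of his grammars is unknown, though he conjectures that it covers properly mildly context-sensitive languages. And the proposal depends on having the right universal logic to start from. One would like a single finite set of postulates under which every mildly context-sensitive grammar can be written as a lexicon, and under which no lexicon generates anything more.

The known results fall on either side of this goal. The Lambek calculus is context-free [19], as are several multimodal systems [7]. If the postulates may vary with the language, one obtains all recursively enumerable languages [2], or the context-sensitive ones when the postulates are non-expanding [14]. For the main fixed extensions of the Lambek calculus, Moot's survey [16] records only lower bounds, and recent work shows several such systems to be very powerful [17,20]. Exact mildly context-sensitive characterizations have been obtained by passing to fragments, such as second-order abstract categorial grammars [3,21] and Moot's fragment for tree-adjoining grammars [15]. Closest in aim is Komatsu [9], who proposes a display calculus, with additional purely structural connectives, for the smaller class of tree-adjoining languages. To our knowledge, no type logic has been shown to generate exactly the multiple context-free languages when its lexicons are unrestricted.

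**Theorem 1.1** *There is a cut-free decidable type logic* **M**, *with seven structural postulates, such that:*

(i) *the languages of* **M**-*grammars are exactly the multiple context-free languages without the empty string;*

(ii) *every lexicalized multiple context-free grammar has the same term-labeled language as an* **M**-*grammar with one lexical entry per rule;*

(iii) *part* (i) *remains true if no lexical type may contain two modal operators in succession.*

The paper is arranged as follows:

- Section 2 defines **M**, after showing how easily a familiar postulate overshoots.
- Section 3 translates grammars into lexicons, proving (ii) and the lower bounds in (i) and (iii).
- Section 4 proves the upper bound, which is the main step.
- Section 5 shows that the features of (ii) and (iii) cannot be combined in any logic, and that each gives learnable classes.

## 2 Type-logical grammar

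**Definition 2.1** Fix finitely many binary modes $\odot$ and unary modes $a$. *Types* are built from atoms by $/_\odot,\ \backslash_\odot,\ \bullet_\odot,\ \Diamond_a,\ \Box_a$. *Structures* are trees built from types by $\Gamma\odot\Delta$ and the *brackets* $\langle\Gamma\rangle^a$. If $Q$ is $A\bullet_\odot B$ or $\Diamond_aA$, let $\widehat Q$ be $A\odot B$ or $\langle A\rangle^a$ respectively. The axioms are $A\Rightarrow A$. The left rules are

$$
\frac{\Delta\Rightarrow B\quad\Gamma[A]\Rightarrow C}{\Gamma[(A/_\odot B)\odot\Delta]\Rightarrow C}\qquad
\frac{\Delta\Rightarrow B\quad\Gamma[A]\Rightarrow C}{\Gamma[\Delta\odot(B\backslash_\odot A)]\Rightarrow C}\qquad
\frac{\Gamma[A]\Rightarrow C}{\Gamma[\langle\Box_aA\rangle^a]\Rightarrow C}\qquad
\frac{\Gamma[\widehat Q]\Rightarrow C}{\Gamma[Q]\Rightarrow C}
$$

and the right rules are

$$
\frac{\Gamma\odot B\Rightarrow A}{\Gamma\Rightarrow A/_\odot B}\qquad
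\frac{B\odot\Gamma\Rightarrow A}{\Gamma\Rightarrow B\backslash_\odot A}\qquad
\frac{\langle\Gamma\rangle^a\Rightarrow A}{\Gamma\Rightarrow\Box_aA}\qquad
\frac{\Gamma\Rightarrow A\quad\Delta\Rightarrow B}{\Gamma\odot\Delta\Rightarrow A\bullet_\odot B}\qquad
\frac{\Gamma\Rightarrow A}{\langle\Gamma\rangle^a\Rightarrow\Diamond_aA}.
$$

A *postulate* $\pi\to\pi'$ is a pair of structure patterns with the same variables, each occurring once on each side. It licenses the inference from $\Gamma[\pi]\Rightarrow C$ to $\Gamma[\pi']\Rightarrow C$. A *type logic* is the above calculus with finitely many postulates.

Cut is admissible in every type logic [12]. We also read the postulates as rewrite rules on structures.

Let $\tau$ send every atom to a base type $o$, slashes to function types and products to product types, and let it erase modalities. Each proof has a Curry-Howard term typed according to $\tau$.

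**Definition 2.2** A *grammar* $G$ consists of a finite vocabulary $V$, a type logic, and a lexicon $I_G$ assigning finitely many types to each word. It is *$k$-valued* if no word has more than $k$ types.

The string $w_1\cdots w_n$ is in $L(G)$ if $\Gamma\Rightarrow s$ is provable for some bracket-free $\Gamma$ with leaves $A_1,\dots,A_n$, where $A_i\in I_G(w_i)$. The *label* of such a proof is its term in long normal form, with a constant $\mathbf w_i$ of type $\tau(A_i)$ standing for the $i$th leaf. The *term-labeled language* $\Lambda L(G)$ consists of all resulting pairs of a label and a string.

**Definition 2.3** The *shape* of a type is obtained by erasing the names of its atoms. A set of types is *finitary* if those of its members with any one image under $\tau$ have finitely many shapes.

This is the condition of [5, Def. 3.2] with the names of atoms disregarded. It is met by the set $\mathcal T_d$ of types having at most $d$ modal operators in succession.

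Call a type *simple* if it is built from an atom by boxes and by slashes with atomic arguments. *Deep structures* are defined as follows, and have the evident applicative terms:

- A simple type $A$ is a deep structure of category $A$.
- If $\Gamma$ and $\Delta$ have categories $A/_\odot p$ and $p$, then $\Gamma\odot\Delta$ has category $A$, and symmetrically for $\backslash_\odot$.
- If $\Gamma$ has category $\Box_aA$, then $\langle\Gamma\rangle^a$ has category $A$.

**Lemma 2.4** *Let $\Gamma$ have simple leaves and let $p$ be an atom. Then $\Gamma\Rightarrow p$ has a proof with term $t$ iff some deep structure of category $p$ with term $t$ rewrites to $\Gamma$.*

**Proof.** All succedents in a cut-free proof are atomic, so only postulates and the left rules for slashes and boxes occur. Inductively, each such left rule replaces a leaf $A$ by a reduct of a deep structure of category $A$. This replacement commutes with rewriting. The converse is immediate. □

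Multimodal analyses of Dutch verb clusters, such as [13], are built on controlled forms of mixed commutativity. The bare rule is already too strong for our purpose.

**Proposition 2.5** *The logic whose only postulate is $y\odot_0(x\odot_1z)\to x\odot_1(y\odot_0z)$ has a 3-valued grammar with an NP-complete language.*

**Proof.** Give each word $w$ the types $n_w$, $n_w\backslash_1s$ and $(n_w\backslash_1s)/_0s$. The deep structures of category $s$ are

$$x_1\odot_1(y_1\odot_0(x_2\odot_1(y_2\odot_0\cdots(x_n\odot_1y_n)\cdots))),$$

where $x_j$ and $y_j$ are occurrences of the same word. Rewriting moves an $x$ leftward past a $y$. By Lemma 2.4 we obtain the interleavings of $x_1\cdots x_n$ with $y_1\cdots y_n$ in which each $x_j$ precedes $y_j$. Every interleaving of a nonempty string with itself has this form: call the earlier of the two $j$th letters $x_j$. This language is NP-complete over a suitable finite alphabet [1]. □

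**Definition 2.6** The logic **M** has binary modes $\circ,\triangleright,\star$ and unary modes $0,\dots,7$. We write $\lfloor x\rfloor$ for $\langle x\rangle^0$ and call the other brackets *triggers*. The postulates are:

$$
\begin{array}{lrcl}
(\mathrm P1)&\langle U\star\lfloor x\rfloor\rangle^1&\to&x\triangleright U\\
(\mathrm P2)&\langle U\star(x\triangleright W)\rangle^2&\to&(x\triangleright U)\star W\\
(\mathrm P3)&\langle x\triangleright W\rangle^3&\to&\lfloor x\rfloor\star W\\
(\mathrm P4)&\langle\lfloor x\rfloor\star(y\triangleright W)\rangle^4&\to&\lfloor x\circ y\rfloor\star W\\
(\mathrm P5)&\langle x\triangleright\lfloor y\rfloor\rangle^5&\to&x\circ y\\
(\mathrm P6)&\langle x\triangleright(y\triangleright U)\rangle^6&\to&y\triangleright(x\triangleright U)\\
(\mathrm P7)&\langle(x\triangleright(y\triangleright U))\star W\rangle^7&\to&(y\triangleright(x\triangleright U))\star W
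\end{array}
$$

All four variables range over arbitrary structures. The intended reading is that $\circ$ is concatenation, that a discontinuous phrase is a *list*

$$\ell(x_1,\dots,x_n)=x_1\triangleright(\cdots\triangleright(x_{n-1}\triangleright\lfloor x_n\rfloor)\cdots),$$

and that in $U\star W$ the elements of the list $W$ are being transferred to the list $U$.

**Lemma 2.7** *Rewriting in* **M** *is terminating and confluent. Each sequent has finitely many cut-free proofs, and these can be computed.*

**Proof.** Each rewrite removes a trigger. The left sides are linear and do not overlap, which gives confluence. Read a proof upward. Each logical inference removes a connective. Each use of a postulate creates a trigger, which only a logical inference can remove. So there are at most twice as many inferences as connectives in the sequent. □

For an example, take the lexicon

$$
\begin{aligned}
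\text{Jan, Marie}&:\ \Box_0np &\qquad \text{zwemmen}&:\ v/_\triangleright np\\
\text{zag}&:\ \Box_0\big((\Box_4\Box_1((\Box_1\Box_3\Box_4\Box_1v)/_\star np))/_\star v\big) &\qquad \text{dat}&:\ s/_\circ\Diamond_5\Diamond_1\Diamond_3v.
\end{aligned}
$$

The list $\ell(\text{zwemmen},\text{Marie})$ has category $v$. Applying *zag* to it, and using P4 and P1, gives $\ell(\text{Marie},\ \text{zag}\circ\text{zwemmen})$. Supplying *Jan* and using P1, P3, P4, P1 gives $\ell(\text{zag}\circ\text{zwemmen},\ \text{Jan}\circ\text{Marie})$, again of category $v$. Finally P3, P1, P5 yield the cross-serial clause *dat Jan Marie zag zwemmen*, with label $\mathbf{dat}(\mathbf{zag}\,(\mathbf{zwemmen}\ \mathbf{Marie})\,\mathbf{Jan})$.

## 3 Lexicons from multiple context-free grammars

### 3.1 Rules as types

**Definition 3.1** A *multiple context-free grammar* (MCFG) [22] has finitely many nonterminals, each deriving tuples of strings of a fixed positive length. Its finitely many rules have the form

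$$X(\alpha_1,\dots,\alpha_m)\leftarrow Y_1(\vec x_1),\dots,Y_r(\vec x_r),$$

where the variables on the right are distinct, the $\alpha_j$ are strings of words and these variables, and each variable occurs exactly once on the left. The start symbol $s$ derives 1-tuples.

An MCFG $H$ is *lexicalized* (cf. [10]) if each rule contains exactly one word occurrence, its *anchor*, no $\alpha_j$ is empty, and $s$ occurs on no right side. A derivation whose last rule has anchor $w$ and whose subderivations have labels $t_1,\dots,t_r$ is labeled $\mathbf w\,t_1\cdots t_r$, a term of type $o$. This defines $\Lambda L(H)$.

That MCFGs can be lexicalized is known (see [4]). We prove the precise form needed.

**Lemma 3.2** *Every multiple context-free language without the empty string has a lexicalized MCFG with $r\le2$ in every rule.*

**Proof.** By [22, Lemma 2.2], the language has a grammar in which each rule either is $X(w)\leftarrow$ for a single word $w$, or contains no words and no empty components. Rules with $r>2$ are split up, using new nonterminals that juxtapose the tuples of two daughters. Rules with $r=1$ are composed into the rules below them, which gives finitely many composites. Derivation trees are now binary, with one word at each leaf.

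Call the word at the leftmost leaf of a derivation tree its *head*. Form the *cut tuple* of the tree by deleting the head occurrence, cutting its component in two at that point, and discarding empty parts. Let a new nonterminal $(X,w,\theta)$ derive the cut tuples of trees with root $X$ and head $w$, where $\theta$ records which component was cut and which parts were nonempty.

A binary rule with daughters $Y,Z$ induces rules for $(X,w,\theta)$ with daughters $(Y,w,\theta')$ and $(Z,v,\theta'')$. Here $\theta$ is determined by the rule and $\theta'$. The induced rule restores $v$, which is its only word. A daughter with an empty cut tuple corresponds to a leaf; it is omitted, and the induced rule is kept only if the leaf rule exists. Finally, the rules for a new start symbol restore the head of the whole tree. □

A *program* is a sequence $P=a_1\cdots a_k$ of unary modes. It *takes* $\Gamma$ to $\Delta$ if $\langle\cdots\langle\Gamma\rangle^{a_1}\cdots\rangle^{a_k}$ rewrites to $\Delta$. Write $\Box_PA$ for $\Box_{a_1}\cdots\Box_{a_k}A$.

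**Lemma 3.3** *There are programs, independent of the list elements, which*

(a) *take $\ell(x_1,\dots,x_n)\star\ell(y_1,\dots,y_k)$ to $\ell(y_k,\dots,y_1,x_1,\dots,x_n)$;*

(b) *apply any given permutation to $\ell(x_1,\dots,x_n)$;*

(c) *take $\ell(x_1,\dots,x_n)$ to $\ell(x_1\circ x_2,x_3,\dots,x_n)$, for $n\ge2$.*

**Proof.** For (a), use P2 $k-1$ times and then P1. Consequently P3 followed by (a) reverses any list of length at least 2.

For (b) it suffices to exchange positions $j$ and $j+1$. If $n=2$, reverse. If $n\ge3$, then P6 handles $j=1$, and P6 between two reversals handles $j=n-1$. For $2\le j\le n-2$, P3 followed by $j$ uses of P2 gives

$$\ell(x_{j+1},x_j,\dots,x_1)\star\ell(x_{j+2},\dots,x_n).$$

Apply P7, then (a), then reverse.

For (c), use the program $5\,0$ if $n=2$. Otherwise apply P3, P4 and (a), and reverse. □

**Theorem 3.4** *For each lexicalized MCFG $H$ one can compute an* **M**-*grammar $G_H$, with one entry per rule, such that $\Lambda L(G_H)=\Lambda L(H)$.*

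**Proof.** Use the nonterminals as atoms. Say that a list *represents* a tuple if its elements are $\circ$-trees whose yields are the components of the tuple. Given a rule $\rho$ as in Definition 3.1, with anchor $w$, put

$$B_r=X,\qquad B_{j-1}=(\Box_{P_j}B_j)/_\star Y_j,$$

and assign $w$ the type $\Box_0B_0$.

The programs are chosen by Lemma 3.3. Starting from the list $\lfloor w\rfloor$, the program $P_j$ merges in a list representing the $j$th daughter. The last program $P_r$ then also permutes and concatenates elements so that the result represents $(\alpha_1,\dots,\alpha_m)$. If $X=s$, the innermost box can be taken to be $\Box_0$, and we delete it. The result in that case is a bare $\circ$-tree.

These types are simple. Their deep structures of category $s$ correspond to the derivation trees of $H$, with the same labels. By induction on the tree, such a deep structure rewrites to a $\circ$-tree spelling the derived string. A bracket-free structure is a normal form, so by confluence there is no other bracket-free reduct. Lemma 2.4 completes the proof. □

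### 3.2 Finitary lexicons

Long strings of modalities can be broken up by type raising, at the price of changing the labels.

**Theorem 3.5** *Every multiple context-free language $L$ without the empty string has an* **M**-*grammar with types in $\mathcal T_1$.*

**Proof.** For each word $v$, let $L_v=\{u\ne\varepsilon\mid vu\in L\}$. This is multiple context-free, since that class is a full AFL [22]. Take grammars for the $L_v$ as in Lemma 3.2, with disjoint nonterminals.

For a rule $\rho$ with anchor $w$, let $D_\rho$ be the set of structures

$$w,\qquad w\triangleright W_1,\qquad\text{or}\qquad(w\triangleright W_1)\star W_2,$$

according as $r=0,1,2$, where $W_j$ represents a tuple derived from $Y_j$. By Lemma 3.3, one program $a_1\cdots a_k$ takes each of these to a representation of the tuple produced by $\rho$. For a start rule we arrange that it gives a bare $\circ$-tree. With fresh atoms $p_\rho$ and $q_{\rho,j}$, define

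$$K_{\rho,0}=p_\rho,\qquad K_{\rho,j}=q_{\rho,j}/_\circ\big((\Diamond_{a_j}K_{\rho,j-1})\backslash_\circ q_{\rho,j}\big),\qquad K_\rho=K_{\rho,k}.$$

According to $r$, assign $w$ the types

$$p_\rho,\qquad p_\rho/_\triangleright K_{\rho_1},\qquad\text{or}\qquad(p_\rho/_\star K_{\rho_2})/_\triangleright K_{\rho_1},$$

for all rules $\rho_j$ with left side $Y_j$. Also assign each word $v$ the type $s/_\circ K_\rho$ for each start rule $\rho$ of $L_v$, and the type $s$ if $v\in L$. Here $s$ is a fresh atom. All these types lie in $\mathcal T_1$. Since $\Diamond_{a_j}K_{\rho,j-1}\Rightarrow K_{\rho,j}$ is provable, induction on derivations shows that every string in $L$ is generated.

For the converse we use a model. Let $\mathcal A$ be the set of normal-form structures with leaves in $V\cup\{\#\}$. Its binary operations are tree formation, and its unary operations are bracketing followed by normalization. The two sides of each postulate are equal in $\mathcal A$. Interpret types as subsets of $\mathcal A$, with products and diamonds as images under these operations and slashes and boxes as their residuals. Every provable sequent is then an inclusion.

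Interpret $s$ by the $\circ$-trees with yield in $L$, and set

$$[\![p_\rho]\!]=D_\rho,\qquad[\![q_{\rho,j}]\!]=\{x\circ\#\mid x\in[\![\Diamond_{a_j}K_{\rho,j-1}]\!]\}.$$

Then $\#$ belongs to the interpretation of the argument of $K_{\rho,j}$. Since $\circ$ is injective, $[\![K_{\rho,j}]\!]=[\![\Diamond_{a_j}K_{\rho,j-1}]\!]$. So $[\![K_\rho]\!]$ is the image of $D_\rho$ under its program, and every word belongs to the interpretation of each of its types. Hence any bracket-free structure of words that derives $s$ belongs to $[\![s]\!]$, and its yield is in $L$. □

## 4 Recognizing power of arbitrary lexicons

An arbitrary lexicon need not use the postulates as intended. It may build lists of unbounded length, nest them, or interrupt a transfer. It may also move hypotheses and then withdraw them: for instance, $\Delta\triangleright(A\triangleright U)\Rightarrow C$ yields $\Delta\triangleright U\Rightarrow A\backslash_\triangleright\Diamond_6C$.

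We show that a proof can nevertheless be arranged so that each sequent consists of boundedly many untouched pieces of the sentence and a bounded amount of other material. These finitely many configurations become nonterminals, in the spirit of Pentus's use of bounded sequents [19].

### 4.1 Working at the root

**Definition 4.1** The *exposed* positions of a structure are its root and, whenever the structure has one of the forms

$$x\triangleright z,\qquad z\star W,\qquad(x\triangleright z)\star W,\qquad\lfloor z\rfloor\star W,$$

the position of $z$. A *slot* is a position that is a daughter of $\circ$, the daughter of $\lfloor\ \rfloor$, or the left daughter of $\triangleright$.

Inspection of this definition and of P1–P7 gives three facts.

(F1) The exposed positions form a path from the root. A proper ancestor of an exposed position is neither a slot nor a trigger, and it is a $\star$ only if it is the root.

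(F2) When the right side of a postulate is matched at the root, all its connectives are exposed, and none is a trigger.

(F3) On the right side of each postulate, $x$ and $y$ stand in slots. The only slots in the pattern on the left side are those of $x$ and $y$.

The following calculus adapts the familiar two-judgment presentation of normal natural deduction.

**Definition 4.2** The *root calculus* has judgments $\Gamma\downarrow C$ and $\Gamma\uparrow C$. Its axioms are $A\downarrow A$. Its rules are the five right rules, with $\uparrow$ in place of $\Rightarrow$, and

$$
\frac{\Gamma\downarrow A/_\odot B\quad\Delta\uparrow B}{\Gamma\odot\Delta\downarrow A}\qquad
\frac{\Delta\uparrow B\quad\Gamma\downarrow B\backslash_\odot A}{\Delta\odot\Gamma\downarrow A}\qquad
\frac{\Gamma\downarrow\Box_aA}{\langle\Gamma\rangle^a\downarrow A}
$$

$$
\frac{\Gamma\downarrow C}{\Gamma\uparrow C}\ (\mathrm{Sw})\qquad
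\frac{\Delta\downarrow Q\quad\Gamma[\widehat Q]\updownarrow C}{\Gamma[\Delta]\updownarrow C}\ (\mathrm{Let})\qquad
\frac{\pi\updownarrow C}{\pi'\updownarrow C}\ (\mathrm{St}).
$$

Here $\updownarrow$ is either arrow, the same throughout a rule. In (Let) the hole must be exposed. In (St), $\pi\to\pi'$ is an instance of a postulate, applied to the whole antecedent.

A node in the antecedent of the conclusion of an inference is *active* if it is a structural connective displayed in the rule or, for (Let), a proper ancestor of the hole. Active nodes are exposed and are closed under taking ancestors. A substructure without active nodes passes intact to exactly one premise, and replacing it in both places by any other structure leaves a correct inference.

**Lemma 4.3**

(i) *If $\Gamma\downarrow C$ is derivable, then $C$ is a subformula of a leaf of $\Gamma$. Every type in a derivation is a subformula of a type in its conclusion.*

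(ii) *$\Gamma\Rightarrow C$ is provable in* **M** *iff $\Gamma\uparrow C$ is derivable.*

**Proof.** Both claims in (i) follow by induction, the second using the first. For (ii), every rule of the root calculus is valid in **M** with cut when both arrows are read as $\Rightarrow$.

For the other direction, we show that derivable judgments of either kind are closed under the following replacements, at any position:

(a) a leaf $A$ by $\Delta$, where $\Delta\downarrow A$ is derivable;

(b) $\widehat Q$ by $Q$;

(c) an instance of the left side of a postulate by the corresponding right side.

Use induction on the derivation. Replacement (a) in an axiom is immediate. Replacement (b) at an exposed position is (Let) with the axiom $Q\downarrow Q$. Replacement (c) at the root is (St).

In every other case the replaced substructure contains no active node of the last inference. For (a) it is a leaf. For (b) its root is not exposed. For (c) its root is a trigger other than the root of the antecedent, which is inactive by (F1) and (F2). So we make the replacement in the appropriate premise and repeat the inference.

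Now translate a cut-free proof. Axioms and right rules translate directly. The left rule for $/$ is (a), since $\Delta\uparrow B$ gives $(A/_\odot B)\odot\Delta\downarrow A$. The left rules for $\backslash$ and $\Box$ are similar. The remaining left rule is (b), and the postulates are (c). □

### 4.2 Bounding the configurations

Fix an **M**-grammar $G$. Let $|A|$ count the occurrences of atoms and connectives in $A$, and let $N\ge1$ bound $|A|$ for the lexical types. Fix a derivation of $\Gamma_0\uparrow s$, where $\Gamma_0$ is bracket-free with lexical leaves. Every type in it has size at most $N$. **Throughout this subsection the derivation is read upward, from conclusion to premises.**

Suppose some disjoint substructures of the antecedent of a judgment with succedent $C$ are marked. Define its *potential* by

$$\Phi=N\cdot(\text{number of marked substructures})+\sum_{\text{leaves }A\text{ outside them}}|A|\ \pm\ |C|,$$

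with $+$ for $\uparrow$ and $-$ for $\downarrow$.

**Lemma 4.4** *Always $\Phi\ge0$. Suppose the marked substructures contain no active node of an inference and pass, marked, to its premises. If the inference is* (St), *then $\Phi$ is unchanged. Otherwise each premise has smaller potential than the conclusion.*

**Proof.** Nonnegativity follows from Lemma 4.3(i). (St) changes neither the leaves nor the succedent. (Sw) lowers $\Phi$ by $2|C|$. For each other rule, the potentials of the premises sum to one less than that of the conclusion. □

We now choose particular marked substructures, called *blocks*. Initially $\Gamma_0$ is a single block. At each inference, as long as some block contains an active node, we *open* that block, replacing it by its two daughters as blocks. This is possible because blocks are bracket-free. The blocks then pass intact to the premises. Each block is thus a substructure of $\Gamma_0$, and covers a substring of the sentence.

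The *skeleton* of a judgment is obtained by contracting each block to a single node, regarded as a variable. We consider the skeletons both before and after each opening. Their *size* is the number of nodes in the antecedent, a type counting as one node.

**Lemma 4.5** *In every skeleton, the subtree at a slot either has at most three nodes or contains all the blocks.*

**Proof.** The initial skeleton has no slots. We check that the property is preserved.

An opened block is exposed, so by (F1) no slot lies properly above it. Slots disjoint from it omit a block, so they already have at most three nodes. The opened block itself becomes a tree with three nodes.

Passing to a substructure of the antecedent preserves the property. This covers (Sw), the three elimination rules, the right rules for $\bullet$ and $\Diamond$, and the first premise of (Let). In the other right rules, a new slot holds either a single type or the whole previous antecedent. In the second premise of (Let), no slot lies properly above the hole, and $\widehat Q$ has at most three nodes. For (St), by (F3) every subtree at a slot of the premise was at a slot of the conclusion. □

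The next lemma says that a transfer cannot be kept going indefinitely.

**Lemma 4.6** *If a skeleton contains $U\star W$ and $U$ contains a block, then $W$ has at most $8N+8$ nodes.*

**Proof.** Follow this $\star$ node along the branch from its first appearance in a skeleton, identifying the displayed $\star$ nodes on the two sides of P2, P4 and P7. Its left subtree cannot acquire a block if it has none. So it has contained a block throughout.

The node first appears through an opening, a right rule for a slash, (Let), or P1. In the cases of $\backslash_\star$ and (Let) its left daughter would be a type outside the blocks, so these are excluded. After an opening or the rule for $/_\star$, its right subtree has one node. After P1 its right subtree is $\lfloor x\rfloor$, which has at most four nodes by Lemma 4.5.

No position in the right subtree is ever exposed. That subtree therefore changes only when P2 or P4 is applied at our node. Each such step adds one $\triangleright$ and the contents of one slot. The slot omits the blocks in the left subtree, so at most four nodes are added. It remains to show that (St) is applied at our node at most $2N+1$ times.

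At the first such application, the structure rooted at our node is the whole antecedent. From then on, let $\Phi^*$ be the potential obtained by marking the structure rooted at our node and nothing else. Initially $\Phi^*\le2N$. While the node survives, there are three kinds of inference:

1. (St), at our node or elsewhere. This leaves $\Phi^*$ unchanged.
2. (Let) with its hole properly below our node, which is then the root. The node survives in the second premise, with $\Phi^*$ unchanged.
3. Any other inference. Our node is then inactive, since otherwise it would not survive. So $\Phi^*$ decreases, by Lemma 4.4.

After (St) the root is a trigger, so the next inference is of the third kind. Since $\Phi^*\ge0$, there are at most $2N+1$ applications at our node. Hence $W$ has at most $4+4(2N+1)$ nodes. □

**Lemma 4.7** *Put $c=8N+16$ and $b=c+4(c+1)N+2$. Every skeleton has size at most $b$.*

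**Proof.** A block $z$ that is about to be opened is exposed. The antecedent of the skeleton is therefore one of

$$z,\qquad x\triangleright z,\qquad z\star W,\qquad(x\triangleright z)\star W,\qquad\lfloor z\rfloor\star W.$$

By Lemmas 4.5 and 4.6, $x$ has at most 3 nodes and $W$ at most $8N+8$. So the size just after any opening is at most $c$. The same is true of the initial skeleton.

Any skeleton is reached from one of these by a path without openings. With the blocks marked, the path starts with $\Phi\le(c+1)N$. Every inference other than (St) lowers $\Phi$, and by (F2) no two uses of (St) are consecutive. The path therefore contains at most $2(c+1)N+1$ inferences. Each adds at most two nodes. □

### 4.3 The upper bound

**Theorem 4.8** *For every* **M**-*grammar $G$ one can compute an MCFG generating $L(G)$.*

**Proof.** As nonterminals take all skeletons of size at most $b$ that have at least one variable and whose types are subformulas of $s$ or of lexical types. Variables are numbered from left to right, so there are finitely many. A skeleton with $m$ variables derives $m$-tuples. The start symbol is $z\uparrow s$. There are three kinds of rule.

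(a) $(z\downarrow A)(w)\leftarrow$, whenever $A\in I_G(w)$.

(b) $\sigma(\dots,uv,\dots)\leftarrow\sigma'(\dots,u,v,\dots)$, whenever $\sigma'$ arises from $\sigma$ by replacing the corresponding variable with $z'\odot z''$.

(c) Take any inference of the root calculus between such skeletons, treating variables as unanalyzed structures, and allowing also derivable premises of size at most $b$ without variables. Form a rule whose left side is the conclusion and whose right side lists the premises that have variables. Each component is copied from the premise that receives its variable.

The construction is effective. Indeed, derivability of a judgment without variables is decidable, by Lemma 4.3(i), Lemma 4.4 with nothing marked, and the fact that uses of (St) are never consecutive.

Suppose $\sigma$ derives $(u_1,\dots,u_m)$. By induction, there are bracket-free structures of lexical types for $u_1,\dots,u_m$ whose substitution into $\sigma$ gives a derivable judgment. By Lemma 4.3(ii), every string generated is therefore in $L(G)$.

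Conversely, a string in $L(G)$ has a derivation in the root calculus. By Lemma 4.7, all its skeletons with variables are nonterminals. Its axioms containing a block, its openings, and its inferences containing a block are instances of (a), (b) and (c) respectively. Together they derive the string. □

Lemma 2.7 and Theorems 3.4, 3.5 and 4.8 prove Theorem 1.1. The theorem also holds if sentences must be $\circ$-trees: the constructions of Section 3 produce only these, and one restricts (b) to $\circ$. The known properties of MCFGs [22] now give the following.

**Corollary 4.9** *The language of every* **M**-*grammar is semilinear and recognizable in polynomial time.*

## 5 Finitarity and learnability

### 5.1 A negative result

The learnability theorem of [5] assumes a finitary set of types. Theorem 3.5 meets this assumption, while Theorem 3.4 does not. No choice of logic could remove the difference.

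**Theorem 5.1** *Let $R$ be any type logic and $\mathcal T$ any finitary set of types. There is a lexicalized MCFG, with one rule per word, whose term-labeled language is not that of any $R$-grammar with types in $\mathcal T$.*

**Proof.** Let $h$ be the number of shapes in $\mathcal T$ with image $o$ or $o\to o$, and choose $n$ with $n!>h^n$. Take distinct words $w_1,\dots,w_n$ and put $t=\mathbf w_1(\mathbf w_2(\cdots\mathbf w_n))$. For each ordering $u$ of these words, $\{(t,u)\}$ is generated by a lexicalized MCFG with one rule per word. It keeps the words in separate components until the start rule concatenates them.

Suppose each $\{(t,u)\}$ equals $\Lambda L(G_u)$ for an $R$-grammar with types in $\mathcal T$. Choose a cut-free proof of $(t,u)$ with atomic axioms. The term $t$ determines which atom occurrences meet in axioms. The result of $w_1$ meets $s$, and the argument of $w_j$ meets the result of $w_{j+1}$.

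There are two orderings $u\ne u'$ whose proofs give each word a type of the same shape. In the proof for $u'$, rename each pair of linked atom occurrences as in the proof for $u$. Only axioms depend on the names of atoms, so the result is a proof of $(t,u')$ in $G_u$. This is a contradiction. □

### 5.2 Positive results

The lexicons of Theorem 3.4 are learnable in the sense of Gold [6] even though they are not finitary.

**Definition 5.2** A class of languages has *finite elasticity* if there are no infinite sequences $e_0,e_1,\dots$ and $L_1,L_2,\dots$, with each $L_n$ in the class, such that $e_0,\dots,e_{n-1}\in L_n$ and $e_n\notin L_n$ for all $n\ge1$.

**Lemma 5.3 ([18,24])** *An effectively indexed class with uniformly decidable membership and finite elasticity is identifiable in the limit from positive data by an algorithm.*

**Theorem 5.4** *Fix $V$, $k$ and $d$. Each of the following classes of* **M**-*grammars is identifiable in the limit from term-labeled strings by an algorithm:*

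(i) *the $k$-valued grammars with types in $\mathcal T_d$;*

(ii) *the grammars $G_H$, where $H$ is lexicalized with at most $k$ rules per word.*

Part (i) is the analogue for **M** of [5, Cor. 4.11]. Part (ii) places no bound on modal depth, on the number of components, or on the number of daughters. The argument is of the kind used by Shinohara [23] and Kanazawa [8].

**Proof.** Membership is uniformly decidable by Lemma 2.7. In either class, only finitely many lexical shapes can occur in proofs of a given term-labeled string. In (i) this is because the label shows the semantic types of the words. In (ii), a rule used in deriving $n$ words has fewer than $n$ variables, because components are nonempty and never discarded.

Suppose $e_0,e_1,\dots$ and grammars $G_1,G_2,\dots$ violate finite elasticity. Let $F$ be a finite set of entries contained in infinitely many $G_n$, after suitable renaming of their atoms other than $s$. The empty set is one such.

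Choose one of these $G_n$. It does not generate $e_n$, so neither does $F$. All the later grammars containing $F$ do generate $e_n$, and so each uses an entry outside $F$ to do so. Up to renaming the atoms other than $s$ that are not in $F$, there are finitely many possibilities for this entry. One possibility serves infinitely many grammars, and can be added to $F$. Thus $F$ can be enlarged indefinitely, contradicting $|F|\le k|V|$. Lemma 5.3 now applies. □

## 6 Concluding remarks

It has been shown that one fixed type logic captures the multiple context-free languages, with all variation between languages located in the lexicon. This contrasts with the form of combinatory categorial grammar studied in [11], where giving up language-specific rule restrictions reduces generative power. If natural languages are adequately described by lexicalized MCFGs, then **M** is a universal logic of the kind Fulop's proposal requires. Each such description has a lexicon with the same term-labeled strings, lying in a learnable class, and no lexicon a learner might try goes beyond the multiple context-free languages.

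Several things are not claimed. The adequacy of MCFGs is an empirical thesis. The learners of Theorem 5.4 are not shown to be efficient. The postulates were chosen for their formal properties, and our lexicons thread long-distance dependencies through the intervening entries. Finally, Theorem 3.4 concerns applicative labels. An exact description of the term-labeled languages of **M** that involve abstraction remains open.
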